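# ESCAPING A LOCAL MINIMUM OF THE POSE COST IN BOUNDEDLY MANY STEPS REQUIRES DEGREE NINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Moore leave spurious local minima of the object space pose cost by a geodesic search that solves one quartic equation. We determine how far closed-form steps of this kind can be improved. Consider any bounded sequence of arithmetic operations, comparisons, radicals, singular value decompositions and solutions of equations of degree at most eight. We show that, on a nonempty open set of data, it fails to lower the cost at a spurious local minimum, although every better pose lies in front of the camera. Randomization does not give a uniformly positive probability of success. The instances have a fixed, possibly large, number of points, and their residuals need not be small. The degree is sharp. With equations of degree nine, boundedly many operations improve every non-optimal rotation for every quadratic cost on $SO_3$. This upper bound is an existence result and does not enforce positive depths.

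*2020 Mathematics Subject Classification.* 90C26, 68T45, 14P10, 12J15.

*Key words and phrases.* pose estimation, geodesic search, local minimum, Galois group, ordered field, quartic symmetroid.

## 1. Introduction.

Recovering the pose of a known object from one image leads, with the object space error of [15], to the minimization of a quadratic function on the rotation group. This function can have local minima that are not global. Lee and Moore [14] observed that it can be minimized along an entire geodesic by solving a quartic equation. They use such searches, in gradient, Gauss, Newton and random directions, to leave local minima without restarting, and report that 5–10 iterations typically suffice. Since any two rotations lie on a geodesic, a single search always escapes if its direction is well chosen. We ask whether such a direction can be computed in closed form.

Later work has followed several approaches. Algebraic solvers compute all critical points [13], of which a general quadratic function on $SO_3$ has 40 over the complex numbers [7]. Other solvers start local iterations from eigenvectors of the data matrix [17], or use semidefinite relaxations, which are not always tight [6].

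The closest lower bounds are those of Hartley, Nistér and Stewénius [12]. They use Galois groups to show that five-point relative pose and two-view triangulation require equations of degree ten and six; see also [2, 9]. Those bounds concern exact solutions. They do not apply directly to escape, because the better rotations form an open set, which always contains rational points. McMullen's obstruction [16] does concern approximation, but for rational iterations without comparisons. We know of no earlier determination of the degree needed merely to improve a point.

This paper shows that the degree is nine. For the lower bound, we construct pose problems that are nearly tied between the current minimum and other minima, which belong to a set of nine complex points with Galois group $S_9$. The construction uses nonnegative quartic symmetroids, studied in [4], and adapts the treatment of the SVD in [12]. The bound covers every rule for choosing directions from the data by the operations listed in the abstract.

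For the upper bound, we work over non-archimedean ordered fields. Dubois [8] showed that a polynomial can be positive on such a field and negative somewhere on its real closure. We prove that this cannot happen for the plane sextics that describe escape directions, once the field is closed under radicals and equations of degree at most nine. A standard compactness argument then yields a finite program.

## 2. Problem Formulation.

### 2.1. Definitions.

**Data:** The data $d\in\mathbb R^{5n}$ consist of model points $m_i\in\mathbb R^3$ and image points $u_i\in\mathbb R^2\times\{1\}$, for $i=1,\dots,n$. The image points are not all equal. Put $P_i=I-u_iu_i^\top/u_i^\top u_i$.

**Cost:** As in [14], the translation is eliminated by least squares:
$$f(R)=\min_t\ \frac12\sum_{i=1}^n\|P_i(Rm_i+t)\|^2,\qquad R\in SO_3 .$$
Let $t(R)$ be the minimizing translation. A rotation is *feasible* if all depths $e_3^\top(Rm_i+t(R))$ are positive. This is the cone constraint of [14].

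**Trap:** A *trap* is a local minimizer $R_0$ of $f$ with positive definite Hessian that is not a global minimizer, and such that every $R$ with $f(R)\le f(R_0)$ is feasible.

**Program:** A *program of degree $D$* is a finite computation tree on real numbers. It may use real constants, arithmetic, sign tests and $m$-th roots of positive numbers for any $m$. It may also compute the real and imaginary parts of the roots, in lexicographic order, of a complex polynomial of degree at most $D$.

A *spectral* program may in addition compute the roots of a real polynomial of any degree whose roots are all real. It can therefore diagonalize real symmetric matrices and compute SVDs of any size.

A program *escapes* from $R_0$ if, given the data and $R_0$, it returns a rotation $R$ with $f(R)<f(R_0)$.

Each geodesic search of [14], including the choice of its direction, is a program of degree four, possibly with a random input. So is any fixed number of these searches.

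### 2.2. Closed fields.

An ordered field $F$ is *$D$-closed* if its positive elements have $m$-th roots in $F$ for all $m$, and every nonconstant polynomial of degree at most $D$ over $F(i)$ splits there.

For a field $k\subset\mathbb R$, let $k^\sharp$ be the smallest 8-closed subfield of $\mathbb R$ that contains $k$ and the roots of each of its own real-rooted polynomials. It is algebraic over $k$.

## 3. Quartic Forms on $SO_3$.

### 3.1. Decomposition of the cost.

Let $R(q)$ be the rotation of a nonzero quaternion $q=(w,x)\in\mathbb R\times\mathbb R^3$, and put $e_0=(1,0)$. Polynomials of degree at most two on $SO_3$ correspond to quartic forms $p(q)$ on the unit sphere. They decompose into harmonics of degrees 0, 2 and 4.

The harmonics of degree 2 are the linear forms in $R$. This component of $p$ is a fixed positive multiple of the traceless part of the quadratic form $\Delta p$. The harmonics of degrees 0 and 4 make up
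$$W=\operatorname{span}\{\operatorname{tr}(XRYR^\top): X,Y\text{ symmetric}\}.$$
The space $W$ separates rotations, since only scalar matrices commute with all symmetric matrices.

It also contains every $R_{ij}R_{kl}+R_{il}R_{kj}$. A rotation equals its cofactor matrix, so for $\{j,k,l\}=\{1,2,3\}$ and all $r,s$,
$$R_{rs}^2\equiv0,\qquad 2R_{jj}R_{kk}\equiv R_{ll},\qquad 2R_{jk}R_{kj}\equiv-R_{ll}\pmod W. \tag{1}$$

### 3.2. Realization by a pose problem.

**Lemma 3.1.** *Let $p_*$ be a nonnegative quartic form with $p_*(0,x)>0$ for $x\ne0$. There are an integer $n$ and a neighbourhood of $p_*$ with the following property. If $p$ is a nonnegative form in this neighbourhood, with coefficients in a 4-closed field $F\subset\mathbb R$, then there are $L\in GL_4(F)$ and data $d_0\in F^{5n}$ such that:*

1. *$f(R(q))=\kappa\,p(Lq)+\kappa'$ for $\|q\|=1$, with constants $\kappa>0$ and $\kappa'$;*
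2. *$R(q)$ is feasible whenever $p(Lq)=0$;*
3. *every element of $W$ is a directional derivative of $f$ with respect to the data at $d_0$.*

*Proof.* **Step 1: Rays.** Fix a rational $\tau>0$ and take the nine image points $\{0,\pm\tau\}^2\times\{1\}$. Denote their projections by $P_0,\dots,P_8$, with $P_0=\operatorname{diag}(1,1,0)$. No conic contains the grid, and $X\mapsto(\operatorname{tr}X)I-X$ is invertible. Hence the $P_j$ span the symmetric matrices. By symmetry,
$$A:=\sum_jP_j=\operatorname{diag}(a,a,a'),\qquad a,a'>0 .$$
Assign $N$ model points to each image point, with mean $\mu_j$ and covariance $Y_j$. Put $b(R)=\sum_jP_jR\mu_j$. Then $t(R)=-A^{-1}b(R)$ and
$$\frac2Nf(R)=\sum_j\operatorname{tr}\big(P_jR(Y_j+\mu_j\mu_j^\top)R^\top\big)-b(R)^\top A^{-1}b(R). \tag{2}$$

**Step 2: Means.** Given $\gamma_1,\gamma_2$, choose the coordinates $\mu_{jl}$ to solve
$$\sum_j\mu_{jl}P_j=-a'(e_le_3^\top+e_3e_l^\top)\quad(l=1,2),\qquad \sum_j\mu_{j3}P_j=2A+a\operatorname{diag}(\gamma_2,\gamma_1,0).$$
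For $\gamma_1=\gamma_2=1$, the last matrix is $2\sum_jP_j+aP_0$. Thus, for $\gamma_1,\gamma_2\in F$ in a fixed interval around 1, there are bounded solutions over $F$ with all $\mu_{j3}\ge1$. They give
$$b(R)=\begin{bmatrix}a(2+\gamma_2)R_{13}-a'R_{31}\\ a(2+\gamma_1)R_{23}-a'R_{32}\\ a'(2R_{33}-R_{11}-R_{22})\end{bmatrix}.$$
Hence $t(I)=0$, and by (1),
$$b(R)^\top A^{-1}b(R)\equiv a'(\gamma_1R_{11}+\gamma_2R_{22}+R_{33})\pmod W. \tag{3}$$

**Step 3: Change of variables.** The standard Gaussian mean of $p_*(0,Tx)$ is coercive in $T\in SL_3(\mathbb R)$, so it has a minimizer. There, stationarity and integration by parts give $\Delta_x[p_*(0,Tx)]=\lambda\|x\|^2$ with $\lambda>0$. Replace $T$ by a close rational matrix, and put $p_\delta(w,x)=p(\delta w,Tx)$ for small rational $\delta>0$.

For $p$ near $p_*$, the eigenvalues $\lambda_0,\dots,\lambda_3$ of the quadratic form $\Delta p_\delta$ are close to $0,\lambda,\lambda,\lambda$. As $\delta\to0$, the first unit eigenvector and all unit zeros of $p_\delta$ tend to $\pm e_0$.

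Diagonalize $\Delta p_\delta$ by an orthogonal matrix, which can be chosen over $F$. We obtain a form $\tilde p=p\circ L$ with bounded coefficients, whose zeros represent rotations tending to $I$ as $\delta\to0$. On the unit sphere, $4w^2=1+\operatorname{tr}R$ and $4x_l^2=1+2R_{ll}-\operatorname{tr}R$. Therefore
$$\tilde p\equiv-\sum_lc_lR_{ll}\pmod W,$$
where $c_l$ is a fixed positive multiple of $\lambda_j+\lambda_k-\lambda_l-\lambda_0$. We may thus take $\gamma_l=c_l/c_3$ in Step 2.

By (3), and since the $P_j$ span, there are bounded symmetric $Y_j$ over $F$ for which the right side of (2) equals $(a'/c_3)\tilde p$. Add a fixed multiple of $I$ to make each $Y_j$ positive definite. This changes (2) by a constant.

**Step 4: Points.** Factor $Y_j=\sum_{l=1}^3y_{jl}y_{jl}^\top$ over $F$, with signs chosen so that $e_3^\top y_{jl}\ge0$. For each $j,l$, take one model point at $\mu_j+\sqrt{3M}\,y_{jl}$ and $M$ points at $\mu_j-\sqrt{3/M}\,y_{jl}$. With $N=3(M+1)$, these have the required means and covariances. This proves 1.

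The bounds above are independent of $p$ and $\delta$. Hence one integer $M$ makes all depths at $R=I$ at least $1/2$, and we set $n=9N$. The data are now uniformly bounded, so a fixed neighbourhood of $I$ is feasible. Taking $\delta$ small proves 2.

Finally, varying the $y_{jl}$ preserves the means and varies the $Y_j$ arbitrarily to first order. So (2) gives 3. □

## 4. Construction of Hard Instances.

### 4.1. A quartic with nine conjugate zeros.

**Lemma 4.1.** *There is a form $p_*$, as in Lemma 3.1, with the following property. For every finitely generated field $k_0\subset\mathbb R$, there are nonnegative quartics $p$ arbitrarily close to $p_*$, each defined over a finitely generated field $k$ with $k_0\subset k\subset\mathbb R$, such that:*

1. *the real projective zeros of $p$ are nondegenerate, and consist of $e_0$ and the real members of a set $\Sigma\subset\mathbb P^3(\mathbb C)$ of nine other points;*
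2. *$\Sigma$ is defined over $k$, has Galois group $S_9$, and contains both real and non-real points.*

*Proof.* Let $V$ be the real space of $4\times4$ matrices
$$\begin{bmatrix}E&G\\-\overline G&\overline E\end{bmatrix},\qquad E^\top=E,\quad G^\top=-\overline G .$$
It is a real form of the space of complex symmetric matrices, and its conjugation preserves rank. Its elements represent quaternionic matrices, so they have even rank and nonnegative determinant.

The symmetric matrices of rank at most two form an irreducible variety $Z\subset\mathbb P^9$ of dimension six and degree ten [4]. It has the smooth point $\operatorname{diag}(1,0,1,0)\in V$. A general $\mathbb P^3$ meets $Z$ transversally in ten points of rank two. They are not collinear, since $Z$ is cut out by cubics.

Consequently, three general points of $Z$ and a general point of $\mathbb P^9$ span such a $\mathbb P^3$. The quadruples in which the first and last points are real and the other two are conjugate are Zariski dense. Hence some real $\mathbb P^3$ meets $Z$ transversally in ten points, including a real point $X_0$ and a non-real point. Complete $X_0$ to a real basis $X_0,\dots,X_3$ such that the plane of $X_1,X_2,X_3$ avoids $Z$. Put
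$$p_*(w,x)=\det(wX_0+x_1X_1+x_2X_2+x_3X_3).$$

These properties persist for nearby real tuples with $X_0$ of rank two. Choose one that lies on no proper $k_0$-subvariety of the variety of such tuples. Let $k$ be generated over $k_0$ by its coordinates, and let $p$ be its determinant form. Let $\Sigma$ consist of the nine intersection points other than $X_0$. Since nine is odd, one of them is real.

Every real zero of $p$ has rank two, by evenness of the rank. At a matrix of rank two, the quadratic part of the determinant is a nonzero multiple of the determinant of the $2\times2$ block on the kernel. This block vanishes exactly on the tangent space of $Z$. Transversality therefore makes the zeros nondegenerate.

The monodromy group of a general hyperplane section of an irreducible complex projective curve is the full symmetric group [1, Ch. III, §1], and monodromy groups are Galois groups [11]. Applied to a general curve section of $Z$, this gives the group $S_{10}$ for the ten points. Adjoining one point leaves $S_9$. Adjoining a basis that starts with this point is a purely transcendental extension. So the group is $S_9$ over the complex function field of the tuples, and hence also over $k$. □

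### 4.2. Inaccessibility of the zeros.

**Lemma 4.2.** *If $k\subset\mathbb R$ and $\Sigma$ satisfy part 2 of Lemma 4.1, then no point of $\Sigma$ is defined over $k^\sharp$.*

*Proof.* Any finitely many elements of $k^\sharp$ lie in a finite tower of real fields $k=F_0\subset F_1\subset\cdots$, where $F_{j+1}(i)$ is the splitting field of some $g\overline g$ over $F_j(i)$. Here $g$ has degree at most eight, or has the form $X^m-c$, or is a real-rooted polynomial over $F_j$.

Let $G_j$ be the Galois group of $\Sigma$ over $F_j(i)$. Then $G_0\supset A_9$, and $G_{j+1}$ is normal in $G_j$. Suppose that $G_j$ contains $A_9$ and $G_{j+1}$ does not. Then $G_{j+1}$ is trivial, so $\operatorname{Gal}(F_{j+1}(i)/F_j(i))$ maps onto $G_j$.

In the first two cases this Galois group is a subgroup of $S_8\times S_8$ or is solvable, so it has no composition factor $A_9$. In the third case it commutes with complex conjugation. Conjugation then centralizes $A_9$ and so fixes every point of $\Sigma$, contrary to the assumption. Thus every $G_j$ contains $A_9$ and is transitive. □

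## 5. Escape Analysis.

### 5.1. Degree eight is not enough.

**Theorem 5.1.** *There is an integer $n$ such that the following holds for every spectral program of degree eight on $n$-point data.*

*(a) There is a nonempty open set of data, each member of which has a trap from which the program does not escape.*

*(b) If the program also receives an independent random vector with a density, the infimum over traps of its probability of escape is zero.*

*Proof.* Take $p_*$ from Lemma 4.1 and $n$ from Lemma 3.1. Let $k_0$ be generated by the constants of the program. Choose $p$ and $k$ by Lemma 4.1, and realize $p$ by data $d_0$ over $k^\sharp$.

All global minimizers of the resulting cost are feasible and nondegenerate. One of them, $R_0$, corresponds to the zero $e_0$ and has entries in $k^\sharp$. The others correspond to the real points of $\Sigma$. Let $R_1$ be one of these.

**A family of traps.** Since $W$ separates rotations, $f(R_1)-f(R_0)$ has nonzero differential with respect to the data at $d_0$. Choose a direction $h$ in which the derivative is negative, with coordinates algebraically independent over $k$. Let $f_\epsilon$ be the cost for $d(\epsilon)=d_0+\epsilon h$, and put $F=k(h)^\sharp$. The group of $\Sigma$ over $k(h)$ is still $S_9$. By Lemma 4.2,
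$$R_0\text{ is the only global minimizer of }f_0\text{ with entries in }F. \tag{4}$$
Here we used that $qq^\top/\|q\|^2$ is a rational affine function of $R(q)$.

By the implicit function theorem, for small $\epsilon$ the cost $f_\epsilon$ has a unique minimizer $R(\epsilon)$ in a fixed neighbourhood $\mathcal N$ of $R_0$. Working in a Cayley chart shows that $R(\epsilon)$ is a convergent power series with coefficients in $F$. For small $\epsilon>0$,
$$f_\epsilon(R(\epsilon))=f_\epsilon(R_0)+O(\epsilon^2)>f_\epsilon(R_1).$$
All rotations of cost at most $f_\epsilon(R(\epsilon))$ are close to minimizers of $f_0$, and so are feasible. Hence $R(\epsilon)$ is a trap.

**Running the program.** Run the program on $(d(\epsilon),R(\epsilon))$. We claim that it follows one path for all small $\epsilon>0$, and that every computed value is a convergent Puiseux series with coefficients in $F$.

This follows by induction along the path. Such a series has eventually constant sign, and arithmetic and radicals preserve the class. For roots of a polynomial of degree at most eight, the Newton–Puiseux algorithm finds each coefficient from an edge polynomial of degree at most eight over $F(i)$. For a real-rooted polynomial, all roots are real Puiseux series. The nonzero roots of an edge polynomial are leading coefficients of these series, so they are all real and lie in $F$. Subtracting a leading term preserves real-rootedness, and the argument repeats.

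Suppose that the program escapes for arbitrarily small $\epsilon>0$. Its output $\widehat R(\epsilon)$ is then a better rotation for all small $\epsilon>0$. Its limit has entries in $F$ and is a global minimizer of $f_0$. By (4), the limit is $R_0$. So $\widehat R(\epsilon)$ eventually lies in $\mathcal N$, where no rotation is better than $R(\epsilon)$. This contradiction shows that the program fails for all small $\epsilon>0$.

**Openness.** The data having a trap at which the program fails form a semialgebraic set defined over $k_0$. For small rational $\epsilon>0$, this set contains $d(\epsilon)$, whose coordinates are algebraically independent over $k_0$. No nonzero polynomial in a description of the set vanishes there, so $d(\epsilon)$ is an interior point. This proves (a).

**Random inputs.** Almost surely, the coordinates of the random vector $\zeta$ are algebraically independent over the countable field $k(h)$. For each such $\zeta$, the argument applies with $F=k(h,\zeta)^\sharp$. By bounded convergence, the probability of escape from $R(\epsilon)$ tends to zero. □

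**Corollary 5.1.** *Let each iteration of a method be a spectral program of degree eight, possibly with memory and with random inputs as in (b). Started at a trap of an $n$-point problem, its expected number of iterations to reach a lower cost has no bound independent of the data.*

*Proof.* Apply Theorem 5.1 to the program that returns the best of the first $N$ iterates, for each $N$. □

**Remark 5.1.** For the random searches of [14], the delay can be quantified. The trap $R(\epsilon)$ exceeds the optimum by $\Theta(\epsilon)$. By nondegeneracy, all better rotations lie within $O(\sqrt\epsilon)$ of the other minimizers of $f_0$. A geodesic whose direction has bounded density meets them with probability $O(\epsilon)$. The expected number of searches is therefore $\Omega(1/\epsilon)$.

### 5.2. Degree nine is enough.

Let $F$ be an ordered field with real closure $\widetilde F$. We use the standard facts on real closed fields in [5]. In particular, $F$ has positive elements below any positive element of $\widetilde F$. Thus an $F$-point of an open set can be moved, among the $F$-points of that set, to avoid a given hypersurface.

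Call a ternary sextic form $S$ over $F$ *admissible* if at least one of the following holds:

- **(A)** $S=QE-C^2$ for forms $Q,C,E$ over $F$ of degrees $2,3,4$, with $Q$ positive definite;
- **(B)** $S$ has a singular point in $\mathbb P^2(F(i))$.

**Proposition 5.1.** *Let $F$ be 9-closed and of finite transcendence degree over $\mathbb Q$. An admissible sextic that is negative somewhere on $\widetilde F^3$ is negative somewhere on $F^3$.*

*Proof.* See Appendix B. □

**Theorem 5.2.** *There is a program of degree nine, with rational constants, with the following property. Given a polynomial $f$ of degree at most two on $SO_3$, and a rotation $R_0$ that does not minimize $f$ on $SO_3$, it returns a rotation of smaller cost.*

*Proof.* First let the input be defined over a field $F$ as in Proposition 5.1, and suppose that a better rotation exists over $\widetilde F$. We find one over $F$. Write
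$$p(q)=\|q\|^4\big(f(R_0R(q))-f(R_0)\big)=\ell(x)w^3+Q(x)w^2+2C(x)w+E(x).$$
If $\ell\ne0$, or $Q$ takes a negative value, or $C$ is nonzero on $\ker Q$, then $p$ is negative at a suitable $x\in F^3$ and a $w\in F$ of large absolute value. Assume that none of these holds.

If $Q=0$, then $p=E$, and we apply Proposition 5.1 to $\|x\|^2E$.

If $Q\neq0$, put $S=QE-C^2$. It satisfies (A) if $Q$ is definite, and otherwise it is singular at each point of $\ker Q$. The identity
$$Qp=(Qw+C)^2+S$$
shows that $S$ is negative somewhere over $\widetilde F$. Proposition 5.1 gives $x\in F^3$ with $S(x)<0$, and we may assume $Q(x)>0$. Then $w=-C(x)/Q(x)$ gives $p(w,x)<0$.

Now enumerate the branch-free programs of degree nine with rational constants. Each succeeds on a semialgebraic set of inputs defined over $\mathbb Q$. Suppose that no finite union of these sets contains all non-optimal inputs. By the compactness theorem of first-order logic, some real closed field contains a non-optimal input on which they all fail.

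The values computable from this input form a 9-closed field $F$ of finite transcendence degree. By Tarski's transfer principle, a better rotation exists over $\widetilde F$, and hence over $F$. Some program in the list computes it, which is a contradiction.

So finitely many programs suffice. Run them all, abandoning any that reaches an undefined operation, and return an output that is a better rotation. □

**Remark 5.2.** The coefficients of the pose cost take $O(n)$ arithmetic operations to form. At a trap, every better rotation is feasible. The axis of $R_0^\top R$, where $R$ is the output above, is then a direction in which one search of [14] escapes. Nine is thus exactly the least degree that guarantees escape from all traps.

## 6. Conclusion.

The quartic geodesic search cannot be turned into a bounded escape procedure by a better closed-form choice of directions. More precisely:

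- Radicals, SVDs and equations of degree at most eight fail on an open set of pose problems, even when all better poses are feasible.
- Random inputs do not give a uniform bound on the expected number of iterations.
- Equations of degree nine suffice to improve any non-optimal point on $SO_3$.

The hard instances are near ties. They do not contradict eventual convergence or the typical behaviour reported in [14]. We give no explicit value for their number of points, or for the size of the program in Theorem 5.2. The degree needed for a feasible improvement when some better rotations violate the cone constraint is not determined here.

## 7. Appendix A: Two Facts on Plane Sextics.

### 7.1. Ten conjugate singular points.

**Lemma 7.1.** *Let $S$ be an absolutely irreducible sextic of type (A) over an ordered field $k$, nonnegative over $\widetilde k$. Then $S$ has no Galois orbit of ten singular points that contains a point over $\widetilde k$.*

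*Proof.* Suppose that it has one. By the genus formula, the curve is rational, has no other singular points, and each of the ten is a node or an ordinary cusp. The real one is a node, because $S\ge0$, and it lies off the conic $Q=0$. By conjugacy, all ten are nodes off the conic.

Over $\widetilde k$, choose coordinates in which $Q=x^2+y^2+z^2$. Over $\widetilde k(i)$, the double cover $t^2=Q$ is isomorphic to $\pi:\mathbb P^1\times\mathbb P^1\to\mathbb P^2$, where
$$\pi(u,v)=\big(u_1v_1+u_2v_2,\ i(u_1v_1-u_2v_2),\ i(u_1v_2+u_2v_1)\big).$$
Indeed, $Q\circ\pi=-(u_1v_2-u_2v_1)^2$.

By (A), the sextic meets the conic with even multiplicities, and it is smooth at these points. So $Q$ is a square on its normalization $\mathbb P^1$, and its preimage splits:
$$S(\pi(u,v))=\kappa\,B(u,v)B(v,u).$$
Here $B=0$ maps birationally onto the sextic, and we may assume that $B$ has bidegree $(m,6-m)$ with $1\le m\le3$.

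The singular points of $B=0$ are nodes, lying over distinct nodes of the sextic. Their number is the arithmetic genus $(m-1)(5-m)$, which is 0, 3 or 4. The set of nodes over which a component of the preimage is singular is Galois stable. It is therefore empty, and $m=1$.

Let $Ju=(-\overline u_2,\overline u_1)$, where the bar denotes complex conjugation. Then $J^2=-1$ and $\pi(Ju,Jv)=\overline{\pi(u,v)}$. The vectors $i\pi(u,Ju)$ run through $\widetilde k^3$.

The map $B\mapsto B^*$, with $B^*(u,v)=\overline{B(Ju,Jv)}$, is an antilinear involution on forms of even total degree. It preserves bidegrees and fixes $S\circ\pi$. So we may scale $B$ to have $B^*=B$, and then $\kappa$ is real. Since $B$ is odd in its second argument, $B(Ju,u)=-\overline{B(u,Ju)}$. Hence
$$S(i\pi(u,Ju))=\kappa\,|B(u,Ju)|^2,$$
and $\kappa>0$.

On the diagonal, (A) gives $C(\pi(u,u))=\pm i\sqrt\kappa\,B(u,u)$. Both $C(\pi(u,u))$ and $B(u,u)$ are fixed by the antilinear involution, so both vanish. Then $Q$ divides $S$, contradicting irreducibility. □

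### 7.2. Vertical tangents near a double component.

We work in the chart $z=1$.

**Lemma 7.2.** *Let $S_0=G^2H$ be a complex sextic, with $G$ irreducible. Let $Y$ be a finite set of points at which $G=0$ and $G_yH\ne0$. Fix either a quadratic form $Q_0$ with no zero in $Y$, or a projective point $P_0\notin Y$. Then there is $\delta>0$ with the following property.*

*Let $S$ be a squarefree sextic within $\delta$ of $S_0$. In the first case, suppose that $S=QE-C^2$ with $Q$ nonsingular and within $\delta$ of $Q_0$. In the second, suppose that $S$ is singular at a point $P$ within $\delta$ of $P_0$. Then at most 19 solutions of $S=S_y=0$ lie within $\delta$ of $Y$.*

*Proof.* We use the familiar lattice bound for double sextics. Assume $Y\neq\emptyset$. Remove from the affine curve $G=0$ the zeros of $G_yH$, and also the zeros of $Q_0$ or the point $P_0$. What remains is a connected Riemann surface, so $Y$ lies in the interior of a closed topological disc $U$ on it.

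For small $r$, the map $(u,v)\mapsto u+(0,v)$ embeds $U\times\{|v|\le r\}$ in $\mathbb C^2$. Its image $\mathcal U$ avoids $Q_0=0$, or $P_0$, and on it $S_0$ is $v^2$ times a nowhere zero function. For small $\delta$, Weierstrass preparation gives
$$S=e(u,v)\big((v-\mu(u))^2-\varphi(u)\big)\quad\text{on }\mathcal U,$$
where $e$ is nowhere zero and $\mu,\varphi$ are small holomorphic functions. The solutions of $S=S_y=0$ correspond to the zeros of $\varphi$. Since $S$ is squarefree, $\varphi\not\equiv0$.

Suppose that $\varphi$ has at least 20 interior zeros. Perturb $S$ slightly, keeping $Q$ or $P$ fixed. By Bertini's theorem, we may make $S$ smooth in the first case, and smooth except for a node at $P$ in the second. By Rouché's theorem, $\varphi$ still has $\nu\ge20$ interior zeros. They are simple, since the curve is smooth in $\mathcal U$.

The minimal resolution of the double plane $t^2=S$ is a K3 surface, whose intersection form has signature $(3,19)$ [3]. Over $\mathcal U$, this surface has the equation
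$$(v-\mu(u))^2-s^2=\varphi(u),\qquad s=t/\sqrt e .$$
Join the zeros of $\varphi$ by a simple chain of arcs. Over each arc, the circles $v-\mu=\sqrt\varphi\cos\theta$, $s=i\sqrt\varphi\sin\theta$ sweep out a sphere. These are the usual vanishing spheres of type $A_{\nu-1}$. Each has self-intersection $-2$, consecutive ones meet transversally once, and the others are disjoint. They span a negative definite lattice of rank $\nu-1$.

There is also a smooth rational curve, of self-intersection $-2$, disjoint from these spheres. In the first case it is $\{Q=0,\ t=iC\}$, and in the second it is the exceptional curve over $P$. Hence $\nu\le19$, a contradiction. □

For $|Y|\le20$, Lemma 7.2 is a first-order statement about real and imaginary parts. It therefore holds with $\mathbb R$ replaced by any real closed field.

## 8. Appendix B: Proof of Proposition 5.1.

Throughout, $F$ is 9-closed and has finite transcendence degree. If $F$ is archimedean, it is dense in $\widetilde F$, and both Proposition 5.1 and Lemma 8.2 below are immediate. We prove each by induction on the transcendence degree, and so assume that $F$ is not archimedean.

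### 8.1. Reduction to the residue field.

We use standard valuation theory [10]. The convex subrings of $F$ form a finite chain. The largest proper one, $\mathcal O$, defines a real-valued non-archimedean absolute value, which induces the order topology. Its value group is divisible. Its residue field $k$ is ordered and has smaller transcendence degree. Lifting monic polynomials shows that $k$ is 9-closed.

Extend the absolute value to $\widetilde F$ by the convex hull of $\mathcal O$, and then to $\widetilde F(i)$. The residue fields are $\widetilde k$ and $\widetilde k(i)$. An element is *integral* if its absolute value is at most one. From now on, a bar denotes the residue.

**Lemma 8.1.** *Let $\xi$ lie in an open subset of $\widetilde F^m$ that meets no affine hyperplane defined over $F$. After an affine change of coordinates over $F$, the point $\xi$ is integral and $1,\bar\xi_1,\dots,\bar\xi_m$ are linearly independent over $k$.*

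*Proof.* The completion of $F(\xi)$ is a finite extension of the completion $\widehat F$. Its ramification index is one, since the value group is divisible. It has no defect, since the residue characteristic is zero. Hence lifts of a residue field basis form a basis in which the absolute value is the maximum norm.

The elements $1,\xi_1,\dots,\xi_m$ are independent over $\widehat F$. Otherwise, approximating a relation would give $F$-hyperplanes arbitrarily close to $\xi$. Gaussian elimination with largest pivots gives an integral basis of their span, starting with 1, whose residues are independent. Approximate its coefficients in $F$. □

We also need the following observation.

**(†)** Let an open interval in $\widetilde F$ contain no element of $F$, but contain an integral element whose residue is not in $k$. Then its endpoints $\alpha,\beta$ are finite and integral, and $[\bar\alpha,\bar\beta]\cap k=\emptyset$.

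Indeed, the given element lies between two elements of $\mathcal O$, and so does the whole interval. If $\bar\alpha=\bar\beta$, the last claim is clear. Otherwise, an element of $k$ in $[\bar\alpha,\bar\beta]$ could be moved into the interior and lifted to $F$.

**Lemma 8.2.** *If $\alpha<\beta$ are roots in $\widetilde F$ of a nonzero $g\in F[X]$ of degree at most 19, then $F$ meets $(\alpha,\beta)$.*

*Proof.* Suppose not. Apply Lemma 8.1 and (†), and scale $g$ to be integral with $\bar g\ne0$. If $\bar\alpha=\bar\beta$, this is a multiple root of $\bar g$. It then has degree at most nine over $k$, and so lies in $k$. If $\bar\alpha<\bar\beta$, induction gives an element of $k$ between them. Both cases contradict (†). □

### 8.2. Normalization of the sextic.

Suppose that $S$ is a counterexample to Proposition 5.1. We may assume that it is squarefree. Indeed, a square factor can be replaced by a product of distinct general positive definite quadratic forms, and the result is a counterexample of type (A).

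The set $\{S<0\}$ meets no line defined over $F$. On such a line, all real roots of $S$ are defined over $F$, so a negative value would occur at an $F$-point.

Choose $\xi$ with $S(\xi)<0$. By Lemma 8.1, we may assume that $\bar\xi$ lies on no line defined over $k$. Scale $S$ by a positive element so that it is integral and $\bar S\ne0$. After a rational projective change of coordinates, we also have $\bar S(0,1,0)\ne0$. We work in the chart $z=1$.

The form $\bar S$ is nonnegative on $k^3$, since a negative value would lift to $F^3$.

### 8.3. The residue is admissible.

Type (B) passes to the residue, by reducing the singular point $P$.

For type (A), scale $Q$ to be integral with $\bar Q\neq0$. For this subsection only, change coordinates over $\mathcal O$ so that $Q=x^2+q(y,z)$. Modulo $Q$, write $C\equiv a(y,z)+xb(y,z)$. Division of $S$ by the monic polynomial $Q$ gives
$$S=QE_1+(qb^2-a^2)-2xab,$$
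where $E_1$, $qb^2-a^2$ and $ab$ are integral.

Suppose that $a$ and $b$ are integral. Then $\bar S=\bar Q\bar E_1-(\bar a+x\bar b)^2$. If $\bar Q$ is definite, this is of type (A). Otherwise take a $k$-point in its kernel. Nonnegativity on $k^3$ forces $\bar a+x\bar b$ to vanish there, so $\bar S$ is singular there.

Suppose that they are not both integral, and use the multiplicative Gauss norm. If $\|a\|>1$, then $\|b\|<1$ and $\|qb^2-a^2\|>1$, which is false. So $\|b\|>1$ and $\|a\|<1$. Write $b=\lambda b_1$ with $\|b_1\|=1$. Then $\lambda a$ and $\lambda^2q$ are integral, and $\bar q=0$. Hence $\bar S\in(x,\bar b_1)^2$. It is singular at the points $x=\bar b_1=0$, which are defined over $k(i)$.

Thus $\bar S$ is admissible. By induction, it is nonnegative on all of $\widetilde k^3$.

### 8.4. The zeros of the residue.

Call a point over $\widetilde k(i)$ *irrational* if it is not defined over $k(i)$. Since $k$ is 9-closed, an irrational point has at least ten conjugates over $k(i)$. Likewise, the at most six irreducible components of $\bar S=0$ are defined over $k(i)$.

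We claim that every irrational real zero of $\bar S$ lies on exactly one component, and is a smooth point of it. Two components meet in at most nine points, and a component of degree at most five has at most six singular points. The only other possibility is that $\bar S$ is irreducible and has exactly ten singular points, all conjugate. Type (B) excludes this, since one singular point is then defined over $k(i)$. Lemma 7.1 excludes it for type (A). This proves the claim.

The claim applies to $\bar\xi$, since $\bar S(\bar\xi)\le0$. The component $\bar G=0$ through $\bar\xi$ is fixed by complex conjugation, so it is defined over $k$. It is therefore not a line. Its multiplicity is even, since $\bar G$ changes sign at $\bar\xi$. Hence
$$\bar S=\bar G^2\bar H,\qquad \deg\bar G\in\{2,3\},\qquad \bar G\nmid\bar H,\qquad\bar H(\bar\xi)>0 .$$
Lift $\bar G,\bar H$ to forms $G,H$ over $\mathcal O$.

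### 8.5. Counting vertical tangents.

Let $\mathcal T$ be the set of integral solutions of $S=S_y=0$ in $\widetilde F(i)^2$ whose residues are irrational points of $\bar G=0$. We claim that $|\mathcal T|\le19$.

Each of $\bar G_y$, $\bar H$ and, in type (A), $\bar Q$ has at most six zeros on $\bar G=0$. For $\bar Q$, note that a nonzero semidefinite quadratic form cannot be divisible by $\bar G$. None of these zeros is irrational. Neither is $\bar P$ in type (B).

If $\mathcal T$ had 20 elements, Lemma 7.2 over $\widetilde k$ would thus apply to their residues and give a positive $\delta\in\widetilde k$. The residue map of a real closed field has a section $\widetilde k\to\widetilde F$. By the transfer principle, the conclusion of Lemma 7.2 holds over $\widetilde F$ with the same $\delta$. But $S$, the form $Q$ or point $P$, and the 20 solutions all differ from their residues by less than $\delta$. This contradiction proves the claim.

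The valuation-preserving automorphisms of $\widetilde F(i)$ over $F$ permute $\mathcal T$, and they induce all automorphisms of $\widetilde k(i)$ over $k$. Therefore
$$g(X)=\prod_{(x,y)\in\mathcal T}(X-\bar x)\in k[X],\qquad\deg g\le19 .$$

### 8.6. Completion of the proof.

Let $\Omega$ be the semialgebraically connected component of $\{S<0\}\subset\widetilde F^2$ that contains $\xi$. Its projection to the $x$-axis is an open interval $(\alpha,\beta)$. It contains no element of $F$, since $\Omega$ meets no $F$-line. By (†), the endpoints are integral and
$$[\bar\alpha,\bar\beta]\cap k=\emptyset. \tag{5}$$

The coefficient of $y^6$ in $S$ is a positive unit. Hence the closure of $\Omega$ is bounded and consists of integral points. It contains points with abscissas $\alpha$ and $\beta$. Both satisfy $S=S_y=0$, since otherwise $\Omega$ would extend further.

By (5), the residue of every point in this closure is an irrational real zero of $\bar S$. By Section 8.4, exactly one of $\bar G,\bar H$ vanishes there. So $H-G^2$ has no zero on the closure. It is positive at $\xi$, and hence positive throughout. It follows that all these residues lie on $\bar G=0$. In particular, the two extreme points belong to $\mathcal T$.

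If $\bar\alpha=\bar\beta$, this is a multiple root of $g$. It has degree at most nine over $k$, and so lies in $k$. If $\bar\alpha<\bar\beta$, Lemma 8.2, applied to $g$ over $k$, gives an element of $k$ between them. Both cases contradict (5). □
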